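\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\PP}{\mathbb{P}}
\DeclareMathOperator{\Ln}{Ln}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ls}{\mathcal{L}_{\cD_{c^*}}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\dg}{d_\gamma}

\title{Tight Lower Bounds for Merging Large Margin Classifiers\\ into a Single Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Majority-of-3 algorithm of H{\o}gsgaard and Larsen attains the optimal
weak-to-strong error $O(d/(\gamma^2m))$ by running any large margin algorithm on
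three disjoint parts of the data. Its output is a majority of majorities. We
determine the cost of outputting a single voting classifier instead, for all
$d\ge C\ln^2 m$. With $k\le c/\gamma$ runs, the best possible expected error
exceeds the optimum by a factor $\Theta(1+\ln(\gamma^2m/d)/k)$. The lower bound
allows adaptively chosen subsamples and arbitrary real weights on all base
hypotheses returned. With any number of runs on subsamples fixed in advance, of
total size $pm$, the factor is $\Theta(1+\min\{\ln(\gamma^2m/d),1/\gamma\}/p)$.
Thus, when $\ln(\gamma^2m/d)\le1/\gamma$, a single vote gains nothing over
AdaBoost from any partition of the data, and it needs a logarithmic overhead to
be optimal.
\end{abstract}

\section{Introduction}
Boosting turns a learner that is slightly better than guessing into an accurate
one by letting many of its hypotheses vote. To fix the setting, let
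$\cX=\mathbb N$ be the input domain and let $\cH\subseteq\{-1,1\}^\cX$ be a class
of base hypotheses of VC-dimension at most $d$. A \emph{voting classifier} is a
convex combination $f=\sum_i\alpha_ih_i$ of hypotheses in $\cH$, and
$\Delta(\cH)$ is the set of these. The \emph{margin} of $f$ on an example $(x,y)$
is $yf(x)$. For a distribution $\cD$ over $\cX$ and a target
$c^*\in\{-1,1\}^\cX$, let $\cD_{c^*}$ be the law of $(x,c^*(x))$ for $x\sim\cD$.
The learner receives $\rS\sim\cD_{c^*}^m$, and the error of its output $f$ is
$\ls(f)=\PP_{x\sim\cD}[c^*(x)f(x)\le0]$.

Given a weak learner with advantage $\gamma$, AdaBoost~\cite{FS97} finds a voting
classifier with margin $\Omega(\gamma)$ on every training example. The study of
the error of such classifiers began with~\cite{SFBL98}. H{\o}gsgaard and
Larsen~\cite{HL25} came within a factor $\ln^2(\ln(\gamma^2m/d))$ of the bound
\begin{align}\label{eq:ada}
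\E[\ls(f)]=O\left(\frac{d\ln(\gamma^2m/d)}{\gamma^2m}\right),
\end{align}
and H{\o}gsgaard~\cite{H26} recently proved~\eqref{eq:ada} itself, following a
tight bound for finite classes~\cite{LS25}. By a lower bound of H{\o}gsgaard,
Larsen and Ritzert~\cite{HLR23}, the logarithm is necessary for AdaBoost.

Other algorithms avoid it. Larsen and Ritzert~\cite{LR22} showed that the optimal
expected error is
\begin{align}\label{eq:opt}
\Theta\left(\frac{d}{\gamma^2m}\right).
\end{align}
They attain it by boosting on about $m^{0.79}$ subsamples of linear size. Bagging
reduces the number of subsamples to a logarithm~\cite{L23}, and even five disjoint
parts of the data suffice~\cite{HLM24}. Finally, \cite{HL25} showed that three
disjoint parts suffice, as they do in realizable PAC
learning~\cite{AHLZ24,RZ26}. Their Majority-of-3 theorem uses AdaBoost only as a
black box. It holds for every \emph{$\gamma$-margin algorithm}, that is, every map
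$L$ taking a sequence $T$ of examples labelled by $c^*$ to a voting classifier
$L_T\in\Delta(\cH)$ with margin at least $\gamma$ on all of $T$.

These optimal algorithms take the sign of each run and then hold a second vote.
Unlike AdaBoost, they therefore do not output a voting classifier. One would like
to improve Majority-of-3 by merging its runs into a single vote, for instance by
returning $(L_{\rS_1}+L_{\rS_2}+L_{\rS_3})/3$, perhaps with a few more runs or
with better weights. The lower bound of~\cite{HLR23} does not exclude this. It
requires every call to the weak learner to be supported on the whole training
sequence. Its authors explain that their argument breaks down under subsampling,
and they ask whether subsampling can do without the second vote. Subsampled voting
classifiers were then studied in~\cite{CLR25}, but we know of no lower bound for
them beyond~\eqref{eq:opt}.

\paragraph{New Lower Bounds.}
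We show that Majority-of-3 cannot be improved in this way, and we find the exact
tradeoff. A \emph{scheme} is a possibly randomized algorithm that knows
$m,d,\gamma$, receives $\rS$, and has access to $\cH$ only through $L$. It runs
$L$ on nonempty sequences of examples from $\rS$. Each run reveals the base
hypotheses of $L_T$ and their weights. The scheme outputs a linear combination of
the base hypotheses it has seen, with new weights of its own choice. We consider
two ways of limiting its work.
\begin{itemize}
\item A \emph{$k$-run scheme} runs $L$ at most $k$ times. Each input may depend on
$\rS$ and on all earlier answers. The output weights are arbitrary real numbers.
\item A \emph{subsampling scheme with overhead $p$} runs $L$ any number of times.
Its inputs are given by index sequences that are chosen before it sees $\rS$ and
have total length at most $pm$. The output weights are nonnegative.
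\end{itemize}
All the optimal algorithms above choose their subsamples in the second way, and a
partition of the data has overhead $1$. Throughout, we write
\[
\dg=d/\gamma^2,\qquad \ell=\ln(\gamma^2m/d),\qquad \Lambda=\min\{\ell,1/\gamma\}.
\]
Our lower bounds assume that, for a large universal constant $C$,
\begin{align}\label{eq:range}
\Lambda\ge C\qquad\text{and}\qquad d\ge C\Lambda\ln m .
\end{align}
The first condition says that $\gamma$ and $\dg/m$ are below small constants. The
second holds whenever $d\ge C\ln^2m$.

\begin{theorem}\label{thm:runs}
There is a universal constant $c>0$ with the following property.
Assume~\eqref{eq:range} and let $1\le k\le c/\gamma$. For every $k$-run scheme
there are a class $\cH$ of VC-dimension at most $d$, a distribution $\cD$, a
target $c^*$ and a $\gamma$-margin algorithm for which the output $f$ satisfies
\[
\E[\ls(f)]\ge c\cdot\frac{d}{\gamma^2m}\left(1+\frac{\ln(\gamma^2m/d)}{k}\right).
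\]
\end{theorem}

\begin{theorem}\label{thm:overhead}
There is a universal constant $c>0$ with the following property.
Assume~\eqref{eq:range} and let $p\ge1$. For every subsampling scheme with
overhead $p$ there are a class $\cH$ of VC-dimension at most $d$, a distribution
$\cD$, a target $c^*$ and a $\gamma$-margin algorithm for which the output $f$
satisfies
\[
\E[\ls(f)]\ge c\cdot\frac{d}{\gamma^2m}
\left(1+\frac{\min\{\ln(\gamma^2m/d),1/\gamma\}}{p}\right).
\]
\end{theorem}

Both bounds are tight, and plain averaging attains them. Let
$\Ln(x)=\max\{1,\ln x\}$.

\begin{theorem}\label{thm:upper}
Let $d,k\ge1$, $0<\gamma\le1$ and $1\le s\le m/4$. Run any $\gamma$-margin
algorithm on $k$ independent, uniformly random $s$-subsets of the positions of
$\rS$, and let $f$ be the average of the $k$ outputs. Then
\[
\E[\ls(f)]=O\left(\frac{d}{\gamma^2s}\left(1+\frac{\Ln(\gamma^2s/d)}{k}\right)\right).
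\]
If $k>4/\gamma$, then $\E[\ls(f)]=O(d/(\gamma^2s))$.
\end{theorem}

Taking $s=\lfloor m/4\rfloor$ matches Theorem~\ref{thm:runs} and shows that its
restriction on $k$ is necessary up to a constant. To match
Theorem~\ref{thm:overhead}, take $k=\lfloor4p\rfloor$ and $s=\lfloor m/4\rfloor$
if $\ell\le1/\gamma$, and otherwise take $k=\lceil5/\gamma\rceil$ and
$s=\lfloor\min\{m/4,pm/k\}\rfloor$. Hence a single vote with optimal error needs
$\Theta(\Lambda)$ runs and overhead $\Theta(\Lambda)$, where Majority-of-3 needs
three runs and overhead $1$.

\paragraph{New Boosting Results.}
The lower bounds remain true when the black box is AdaBoost itself. An
\emph{empirical $\gamma$-weak learner} receives a sequence $T$ labelled by $c^*$
and a distribution over $T$. It returns a hypothesis in $\cH$ with error at most
$1/2-\gamma$ under that distribution.

\begin{corollary}\label{cor:boost}
Assume~\eqref{eq:range}. Consider a boosting algorithm that calls an empirical
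weak learner any number of times on subsamples of $\rS$, and outputs a linear
combination of the answers. If its calls involve at most $k\le c/\gamma$ different
subsamples, then the bound of Theorem~\ref{thm:runs} holds for some $\cH,\cD,c^*$
and some deterministic empirical $\gamma$-weak learner. If its subsamples are
fixed in advance with total length at most $pm$ and its weights are nonnegative,
the same is true of the bound of Theorem~\ref{thm:overhead}.
\end{corollary}

The setting of~\cite{HLR23} is the case of a single subsample and nonnegative
weights. In that case their result covers a wider range of parameters than ours,
namely $d=\Omega(\ln(1/\gamma))$ and $m\le\exp(\exp(O(d)))$.

Our proofs bound the error for all choices of weights simultaneously, see
Theorem~\ref{thm:final}. For three disjoint parts, this separates two levels of
voting from one. The Majority-of-3 of AdaBoosts has expected error $O(\dg/m)$, yet
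with probability at least $1/2$, \emph{every} linear combination of the very same
weak hypotheses has error $\Omega(\dg\ell/m)$. We stress that the bounds concern
worst-case black boxes and few or small subsamples. They give nothing
beyond~\eqref{eq:opt} for a booster that draws a new large subsample in every
round.

\section{Proof Overviews and Notation}
We outline the lower bounds first and the analysis of averaging second. We write
$(t)_+=\max\{t,0\}$ and call the numbers $1,1/2,1/4,\dots$ \emph{dyadic}.

\subsection{New Lower Bounds}
We borrow three ingredients from~\cite{HLR23}: the target is the all-ones
function, the hypotheses are random, and errors are placed on points missing from
the input. By a coupon collector argument, these points can have mass about
$\ell/m$ each. In our construction, a run on $T$ returns independent random
hypotheses with mean $2\gamma-\theta_T(x)$ at each point $x$. The \emph{deficit}
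$\theta_T\ge0$ vanishes on $T$. A class of VC-dimension $d$ can afford deficits
with $\sum_x\theta_T(x)^2$ of order $d$.

\paragraph{Outvoting the Other Runs.}
The analysis of Majority-of-3 shows that runs on disjoint data rarely err
together. So we do not try to coordinate the runs. We use instead that, in a
single vote, a run of weight $w$ overrules all the others wherever its deficit is
a large multiple of $\gamma/w$. It can afford this on about $w^2\dg$ points. If
all $k$ runs have weight $1/k$ and use disjoint sets of points, the error is about
$k\cdot(\dg/k^2)\cdot(\ell/m)$, as claimed in Theorem~\ref{thm:runs}.

\paragraph{Unknown Weights.}
The scheme picks its weights after seeing the answers, so each run must be
prepared for every $w$. Splitting the budget evenly among the dyadic values of $w$
would lose a factor $\ln k$. We instead place deficit about $\gamma/w$ on about
$w\dg/k$ points, for each dyadic $w\gtrsim1/k$. The costs $d/(kw)$ form a
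geometric series with sum $O(d)$. The error caused by a run is now linear in its
weight, so the total does not depend on how the weight is divided.

\paragraph{Subsamples of Different Sizes.}
A run that sees fewer examples can use heavier points. It also needs larger
deficits, because a scheme can afford many such runs. These two effects cancel,
leaving only the total length $pm$ in the bound. Very small subsamples would
require deficits larger than $1$. Those runs instead place their deficits on one
common set, most of which each of them misses.

\paragraph{Reweighting the Base Hypotheses.}
The scheme can also reweight the hypotheses within a run. An adaptive scheme can
even steer later deficits onto points where earlier hypotheses happen to be
correct. We handle both possibilities by putting half of the mass on points with
no deficit. To have error below $e^{-\Omega(\ell)}$ there, the normalized weight
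vector must have $\ell_2$-norm $O(\gamma/\sqrt\ell)$, apart from entries of total
size $O(\gamma)$. Such weights concentrate the vote well enough for a union bound
over all small sets of points.

\paragraph{Making the Class Small.}
Freshly drawn random hypotheses do not come from a class of small VC-dimension. We
produce them by rejection sampling from a fixed random list of at most $2^d$
hypotheses. This is the technique used to simulate a channel with shared
randomness in communication complexity~\cite{HJMR10}. It is here that the bound on
$\sum_x\theta_T(x)^2$ is needed.

\subsection{Average-of-$k$}
If the average of $k$ runs errs at a point, then the amounts by which their
margins fall short of $\gamma$ sum to at least $k\gamma$. Either one run accounts
for half of this, or the pairwise products of the shortfalls are large. The first
event is controlled by the margin bound of~\cite{H26}, applied at margin about
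$k\gamma$. The second is controlled by a second moment bound with no logarithm.

\paragraph{Organization of Paper.}
Section~\ref{sec:ideal} treats an ideal oracle that returns fresh random
hypotheses. Section~\ref{sec:class} replaces it by a $\gamma$-margin algorithm
over a small class. Section~\ref{sec:final} deduces Theorems~\ref{thm:runs}
and~\ref{thm:overhead} and Corollary~\ref{cor:boost}. Section~\ref{sec:average}
proves Theorem~\ref{thm:upper}.

\section{Lower bound for an ideal oracle}\label{sec:ideal}
Fix the constants
\[
B=400,\qquad \eta=\frac1{400B^2},\qquad c_0=\frac{\eta}{5000B}.
\]
We assume~\eqref{eq:range} with $C$ large in terms of these, so that
$\Lambda,\ell,1/\gamma,d$ and $m$ are all large. Let $1\le p\le c_0\Lambda$, put
$M=pm$, and let $c^*$ be the all-ones function. We treat two cases together.
\begin{itemize}
\item In the \emph{adaptive case}, we are given a $p$-run scheme. All real weights
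are \emph{admissible}, and we put $\lambda=\ell$ and $\tau=0$.
\item In the \emph{subsampling case}, we are given a subsampling scheme with
overhead $p$. Nonnegative weights are admissible, and we put $\lambda=\Lambda$ and
$\tau=\gamma$.
\end{itemize}
A repeated input receives the same answer as before, so we discard repetitions.

\paragraph{Shares.}
The \emph{share} $\beta(T)$ of an input $T$ is the smallest dyadic number that is
at least $1/p$ in the adaptive case, and at least $|T|/M$ in the subsampling case.
In any execution, the shares of the inputs sum to at most $2$. An input of share
$\beta$ takes its examples from a set of at most $\beta M$ positions that is fixed
before $\rS$ is drawn. In the adaptive case this is the set of all $m$ positions.

Let $\beta_0$ be the dyadic number with $16B/\Lambda\le\beta_0<32B/\Lambda$. An
input is \emph{large} if its share is at least $\beta_0$, and \emph{small}
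otherwise. There are at most $2/\beta_0\le\Lambda$ large inputs. In the adaptive
case all inputs are large, since $1/p\ge32B/\Lambda$.

\paragraph{The Distribution.}
The support of $\cD$ consists of the following disjoint sets.
\begin{itemize}
\item For each \emph{slot} $a\in\{1,\dots,\lceil\Lambda^3\rceil\}$ and each dyadic
$\beta\ge\beta_0$, a \emph{block} $X_{a,\beta}$ of $\lceil2\dg e^{\ell/4}\rceil$
points, each of mass $\ell/(8\beta M)$.
\item A set $Z$ of $z=\lceil\eta\dg\rceil$ points, each of mass $1/(12\beta_0M)$.
\item A sufficiently large finite set $G$, on which the remaining mass is uniform.
\end{itemize}
Let $Y$ be the union of $Z$ and the blocks. There are at most $2\Lambda^4$ blocks
and $\Lambda\le\ell$, so $|Y|\le\dg e^{\ell/2}$. Every point of $Y$ has mass at
most $\ell\Lambda/M$. Since $\dg/m=e^{-\ell}$, the mass of $Y$ is at most
$\ell^2e^{-\ell/2}\le1/2$. Thus $G$ has mass at least $1/2$. All hypotheses below
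equal $1$ outside $G\cup Y$.

\paragraph{The Oracle.}
On input $T$, the ideal oracle draws a uniformly random slot $a$ and defines the
deficit $\theta_T$ as follows. It is zero wherever no value is specified.
\begin{itemize}
\item If $T$ is small, then $\theta_T=4B\gamma$ on the points of $Z$ that are not
in $T$.
\item Suppose $T$ is large with share $\beta$, and misses at least $\dg$ points of
$X_{a,\beta}$. Among those points choose, by a fixed rule, disjoint sets $E_{T,w}$
of size $\lceil\eta w\beta\dg\rceil$, one for each dyadic $w\ge\beta/8$. Put
$\theta_T=B\gamma/w$ on $E_{T,w}$.
\end{itemize}
We have $w\beta\ge\beta_0^2/8\ge\Lambda^{-2}\ge\gamma^2$, so
$\eta w\beta\dg\ge\eta d\ge1$ and $|E_{T,w}|\le2\eta w\beta\dg$. The sets
therefore need at most $4\eta\dg\le\dg$ points in total, and can be chosen. All
deficits are at most $8B\gamma/\beta_0\le\gamma\Lambda/2\le1/2$. Moreover,
\begin{align}\label{eq:energy}
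\sum_x\theta_T(x)^2\le32\eta B^2d=0.08\,d .
\end{align}
For small $T$ this follows from $z\le2\eta\dg$. For large $T$ the sum is at most
$2\eta B^2d\sum_w\beta/w$, and $\sum_w\beta/w\le16$.

Let $P_T$ be the product distribution on $\{-1,1\}^{G\cup Y}$ with mean
$2\gamma-\theta_T(x)$ at $x$. The oracle returns $q=\lceil8\gamma^{-2}\ln m\rceil$
independent hypotheses from $P_T$, with equal weights. If their average does not
have margin at least $\gamma$ on $T$, we stop the execution.

We call an execution \emph{bad} if it is not stopped and every admissible linear
combination $f$ of the hypotheses returned has $\ls(f)\ge c_0\dg\lambda/M$.

\begin{lemma}\label{lem:ideal}
The execution with the ideal oracle is bad with probability at least $3/4$.
\end{lemma}

The proof rests on two further lemmas, for which we need some notation. The number
of hypotheses returned is at most $Q$, where $Q=pq$ in the adaptive case and
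$Q=\lfloor M\rfloor q$ in the subsampling case. In both cases $Q\le m^3$, as
$p\le m$ and $q\le\dg\le m$. List the hypotheses as $h_1,\dots,h_Q$ in the order
drawn. If there are fewer, pad the list with independent hypotheses of deficit
zero, which receive weight zero. Let $v_i(x)$ be the mean with which $h_i(x)$ is
drawn. Put
\[
n=\left\lceil\frac{\eta\dg}{128\Lambda}\right\rceil,\qquad
\xi_i(E)=\frac1n\sum_{x\in E}\bigl(h_i(x)-v_i(x)\bigr)
\quad\text{for }E\subseteq Y,\ |E|=n .
\]
The condition $d\ge C\Lambda\ln m$ gives $n\ge q$. Finally, let
$\mathbf b\in\{-1,1\}^Q$ have independent entries with mean $2\gamma$.

\begin{lemma}\label{lem:events}
With probability at least $3/4$, all of the following hold.
\begin{enumerate}
\item[(a)] Different large inputs receive different slots.
\item[(b)] Every large input misses at least $\dg$ points of its block.
\item[(c)] Every small input contains at most $z/4$ points of $Z$.
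\item[(d)] The execution is not stopped.
\item[(e)] For every $b\in\{-1,1\}^Q$, the fraction of points $x\in G$ with
$(h_1(x),\dots,h_Q(x))=b$ is at least $\PP[\mathbf b=b]/2$.
\item[(f)] For every $E\subseteq Y$ with $|E|=n$, we have
$\sum_{i=1}^Q(|\xi_i(E)|-\tau)_+^2\le16\ell$.
\end{enumerate}
\end{lemma}

The second lemma says that a vote that rarely errs has spread-out weights. It is a
version for biased signs of Montgomery-Smith's lower bound on the tails of
Rademacher sums~\cite{MS90}, and its proof uses his grouping argument.

\begin{lemma}\label{lem:flat}
Let $\gamma\le1/4$, let $r\ge1$ be an integer, and let $\alpha\in\mathbb R^Q$
satisfy $\PP[\sum_i\alpha_i\mathbf b_i\le0]<e^{-4r}$. Then $W=\sum_i\alpha_i$ is
positive, and $\alpha=\alpha'+\alpha''$ for vectors with disjoint supports such
that
\[
\|\alpha'\|_1\le20\gamma W\qquad\text{and}\qquad\|\alpha''\|_2\le20\gamma W/\sqrt r .
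\]
\end{lemma}

We first derive Lemma~\ref{lem:ideal} and then return to these two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
Assume (a)--(f), and let $f=\sum_i\alpha_ih_i$ be admissible. Since
$\dg\lambda/M\le\ell e^{-\ell}\le e^{-\ell/2}/4$, we may assume that
$\ls(f)<e^{-\ell/2}/4$. The set $G$ has mass at least $1/2$, so (e) gives
$\PP[\sum_i\alpha_i\mathbf b_i\le0]<e^{-\ell/2}$. We apply Lemma~\ref{lem:flat}
with $r=\lfloor\ell/8\rfloor\ge\ell/16$. After a positive rescaling, which does
not change the error, we have
\[
\sum_i\alpha_i=1,\qquad\|\alpha'\|_1\le20\gamma,\qquad\|\alpha''\|_2\le80\gamma/\sqrt\ell .
\]
Let $W_T$ be the sum of the weights of the hypotheses returned on input $T$, and
define
\[
\bar f(x)=\sum_i\alpha_iv_i(x)=2\gamma-\sum_TW_T\theta_T(x).
\]
Either $\tau=0$ or $\|\alpha\|_1=1$, so $\tau\|\alpha''\|_1\le\gamma$. For any
$E\subseteq Y$ of size $n$, the bound $|\xi_i(E)|\le2$, the Cauchy--Schwarz
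inequality and (f) give
\[
\frac1n\sum_{x\in E}\bigl(f(x)-\bar f(x)\bigr)=\sum_i\alpha_i\xi_i(E)
\le2\|\alpha'\|_1+\tau\|\alpha''\|_1+4\sqrt\ell\,\|\alpha''\|_2\le361\gamma .
\]
Call $x\in Y$ \emph{exceptional} if $f(x)-\bar f(x)>(B-2)\gamma=398\gamma$. By the
last display, there are at most $n-1<\eta\dg/(128\Lambda)$ exceptional points. For
every other $x\in Y$,
\begin{align}\label{eq:errs}
\sum_TW_T\theta_T(x)\ge B\gamma\quad\Longrightarrow\quad f(x)\le0 .
\end{align}

\emph{Case 1: the large inputs have total weight at least $1/2$.} This always
holds in the adaptive case. Call a large input \emph{heavy} if
$W_T\ge\beta(T)/8$. The shares sum to at most $2$, so the other large inputs have
total weight at most $1/4$. The heavy inputs thus have total weight at least
$1/4$. For heavy $T$, let $w_T$ be the largest dyadic number that is at most
$W_T$. Then $w_T\ge\beta(T)/8$ and $w_T\ge\min\{W_T/2,1\}$, so
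$\sum_{T\text{ heavy}}w_T\ge1/8$.

The sets $E_{T,w_T}$ exist by (b). By (a) they are disjoint, and $\theta_T$ is the
only deficit that is nonzero on $E_{T,w_T}$. Since $W_T\ge w_T$, all of their
points satisfy the premise of~\eqref{eq:errs}. Their total mass is at least
\[
\sum_{T\text{ heavy}}\eta w_T\beta(T)\dg\cdot\frac{\ell}{8\beta(T)M}\ge\frac{\eta\dg\ell}{64M}.
\]
The exceptional points have mass at most
$(n-1)\ell\Lambda/M\le\eta\dg\ell/(128M)$. Hence
$\ls(f)\ge\eta\dg\ell/(128M)\ge c_0\dg\lambda/M$.

\emph{Case 2: the small inputs have total weight more than $1/2$.} We are then in
the subsampling case, so the weights are nonnegative and $\lambda=\Lambda$. For
$x\in Z$, let $\rho(x)\in[0,1]$ be the total weight of the small inputs that miss
$x$. By (c), the average of $\rho$ over $Z$ is at least $3/8$. Hence
$\rho(x)\ge1/4$ for at least $z/6$ points. These satisfy the premise
of~\eqref{eq:errs}, because $\sum_TW_T\theta_T(x)=4B\gamma\rho(x)$ on $Z$. Fewer
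than $z/12$ of them are exceptional, and therefore
\[
\ls(f)\ge\frac z{12}\cdot\frac1{12\beta_0M}\ge\frac{\eta\dg\Lambda}{4608BM}
\ge\frac{c_0\dg\lambda}M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:events}]
In the subsampling case we condition on the index sequences. We bound the
probability that each property fails.

(a) There are at most $\Lambda$ large inputs and at least $\Lambda^3$ slots. A
collision has probability at most $1/\Lambda$.

(b) Fix a block $X_{a,\beta}$ and at most $\beta M$ positions of $\rS$. Each point
of the block has mass $\pi=\ell/(8\beta M)\le1/2$, so these positions miss it with
probability at least $e^{-2\pi\beta M}=e^{-\ell/4}$. The number of missed points
thus has mean at least $2\dg$. Its variance is at most its mean, since
$1-2\pi\le(1-\pi)^2$ makes the indicators negatively correlated. By Chebyshev's
inequality, it is below $\dg$ with probability at most $2/\dg$. The slots can be
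drawn in advance, independently of $\rS$. A union bound over the large runs gives
$2\Lambda/\dg\le2/\Lambda$.

(c) A small input uses at most $\beta_0M$ fixed positions. The number of them that
fall in $Z$ is binomial with mean at most $z/12$. By a Chernoff bound, it exceeds
$z/4$ with probability at most $(e/3)^{z/4}\le m^{-3}$. There are at most
$M\le m^2$ inputs, so the failure probability is at most $1/m$.

(d) The deficit $\theta_T$ vanishes on $T$. By Hoeffding's inequality, the average
of the $q$ hypotheses is below $\gamma$ at a given point of $T$ with probability
at most $e^{-q\gamma^2/2}\le m^{-4}$. There are at most $m^2$ inputs, each with at
most $m$ distinct points, so the failure probability is at most $1/m$.

(e) All deficits vanish on $G$. Whatever the inputs are, the vectors
$(h_1(x),\dots,h_Q(x))$ for $x\in G$ are therefore independent copies of
$\mathbf b$. As $Q$ does not depend on $|G|$, the law of large numbers makes the
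failure probability at most $1/m$ for large enough $|G|$.

(f) Fix $E$ and let $V_i=(|\xi_i(E)|-\tau)_+$. Condition on everything that
precedes the drawing of $h_i$, which determines $v_i$. Hoeffding's inequality
gives $\PP[V_i>t]\le2e^{-n\tau^2/2}e^{-nt^2/2}$ for $t\ge0$. Under the same
conditioning,
\[
\E\bigl[e^{nV_i^2/4}\bigr]=1+\int_1^\infty\PP\bigl[e^{nV_i^2/4}>y\bigr]\,dy
\le1+2e^{-n\tau^2/2}\int_1^\infty y^{-2}\,dy=1+2e^{-n\tau^2/2}.
\]
Iterating over $i$ and applying Markov's inequality, we get
\[
\PP\Bigl[\sum_iV_i^2>16\ell\Bigr]\le\exp\bigl(2Qe^{-n\tau^2/2}-4n\ell\bigr)\le e^{-2n\ell}.
\]
The last step uses $n\ge q$. In the adaptive case $Q=pq\le\ell n$, and in the
subsampling case $Qe^{-n\gamma^2/2}\le m^3m^{-4}\le\ell n$. The number of sets $E$
is at most $(e|Y|/n)^n\le(128e\Lambda e^{\ell/2}/\eta)^n\le e^{n\ell}$. So (f)
fails with probability at most $e^{-n\ell}\le1/m$.

The six bounds sum to $3/\Lambda+4/m\le1/4$.
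\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Consider a sum $U=\sum_{i\in I}\alpha_i(\mathbf b_i-2\gamma)$ with variance
$\sigma^2$. We claim that
\begin{align}\label{eq:anti}
\PP[U\le-\sigma/8]\ge e^{-4}.
\end{align}
We may assume $\sigma>0$. A sign with mean $v$ has variance $1-v^2$ and fourth
central moment $(1-v^2)(1+3v^2)$. The latter is at most $3(1-v^2)^2$ for
$|v|\le1/2$, and so $\E[U^4]\le3\sigma^4$. H\"older's inequality now gives
$\E|U|\ge\sigma/\sqrt3$. Since $U$ is centered, the Cauchy--Schwarz inequality
yields
\[
\frac{\sigma}{2\sqrt3}\le\E[(-U)_+]\le\frac\sigma8+\sigma\sqrt{\PP[U\le-\sigma/8]}.
\]
This proves~\eqref{eq:anti}, as $(1/(2\sqrt3)-1/8)^2>0.026>e^{-4}$.

Sort the entries so that $|\alpha_1|\ge|\alpha_2|\ge\cdots$, and extend the
sequence by zeros. Let $\alpha'$ consist of the first $r$ entries and $\alpha''$
of the rest. For $j=1,\dots,r$, let $\nu_j$ be the $\ell_2$-norm of the group
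$(\alpha_j,\alpha_{j+r},\alpha_{j+2r},\dots)$. The centered sum over this group
has standard deviation $\sqrt{1-4\gamma^2}\,\nu_j\ge0.8\nu_j$. The groups are
independent, so~\eqref{eq:anti} gives
\[
\PP\Bigl[\sum_i\alpha_i\mathbf b_i\le2\gamma W-\frac1{10}\sum_j\nu_j\Bigr]\ge e^{-4r}.
\]
The assumption on $\alpha$ therefore forces $\sum_j\nu_j<20\gamma W$, and in
particular $W>0$. As $\nu_j\ge|\alpha_j|$, we have $\|\alpha'\|_1\le\sum_j\nu_j$.
For every $t\ge0$, the number $\alpha_{j+tr}^2$ is at least the average of
$\alpha_i^2$ over $(t+1)r<i\le(t+2)r$. Thus $\nu_j^2\ge\|\alpha''\|_2^2/r$ for
every $j$, and $\sqrt r\,\|\alpha''\|_2\le\sum_j\nu_j$.
\end{proof}

\section{Bound on the size of the class}\label{sec:class}
We keep the notation of Section~\ref{sec:ideal}. The next lemma replaces the ideal
oracle by a genuine $\gamma$-margin algorithm.

\begin{lemma}\label{lem:class}
There is a random pair $(\cH,L)$, independent of $\rS$ and of the randomness of
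the scheme, with the following properties. In every outcome, $|\cH|\le2^d$ and $L$
is a deterministic $\gamma$-margin algorithm over $\cH$ for the all-ones target.
The execution with $L$ is bad with probability at least $1/2$.
\end{lemma}

Let $P$ be the product distribution on $\{-1,1\}^{G\cup Y}$ with mean $2\gamma$
everywhere, and put $R=2^{3d/8}$. A \emph{pool} is a list of
$\lfloor2^{d/2}\rfloor$ independent pairs $(h,u)$, where $h\sim P$ and $u$ is
independent and uniform in $[0,1]$. To \emph{select for $T$} from a pool, we
return the first $h$ with $u\le P_T(h)/(RP(h))$. If there is none, we return the
all-ones hypothesis.

\begin{lemma}\label{lem:rejection}
For every input $T$ and every value of its slot, the law of the hypothesis
selected for $T$ from a random pool is within total variation distance
$2\cdot2^{-d/8}$ of $P_T$.
\end{lemma}

We show how this implies Lemma~\ref{lem:class} before proving it.

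\begin{proof}[Proof of Lemma~\ref{lem:class}]
Draw $\lfloor2^{d/4}\rfloor$ independent pools. Let $\cH$ consist of their
hypotheses and the all-ones hypothesis, so that $|\cH|\le2^{3d/4}+1\le2^d$. Assign
a uniformly random slot to each of the countably many possible inputs $T$. Assign
a uniformly random pool to each pair $(T,i)$ with $1\le i\le q$. All these choices
are independent. Let $h_{T,i}$ be selected for $T$ from the pool of $(T,i)$.

Define $L_T=\frac1q\sum_ih_{T,i}$ if this has margin at least $\gamma$ on $T$.
Otherwise let $L_T$ be the all-ones hypothesis. In the subsampling case, we also
use the all-ones hypothesis on inputs longer than $M$, which the scheme never
submits. Once the random choices are fixed, $L$ is a deterministic
$\gamma$-margin algorithm.

Now let the scheme interact with the lists $(h_{T,1},\dots,h_{T,q})$, stopping as
before if a list fails the margin condition. We reveal the random choices only
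when they are used. Each new input has a fresh uniform slot, as with the ideal
oracle. Each of the at most $Q$ selections uses a previously used pool with
probability at most $Q/\lfloor2^{d/4}\rfloor$. Otherwise its pool is independent
of the past, and Lemma~\ref{lem:rejection} applies. We can therefore couple this
execution with the ideal one so that they differ with probability at most
\[
2Q\,2^{-d/8}+2Q^2\,2^{-d/4}\le1/4,
\]
where we used $Q\le m^3$ and $d\ge C\ln m$. If the two agree and the ideal
execution is bad, then every list passes the margin condition, and the execution
with $L$ is this same bad execution. By Lemma~\ref{lem:ideal}, this has
probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rejection}]
Both $P$ and $P_T$ are product distributions. By~\eqref{eq:energy},
\[
\E_{h\sim P_T}\left[\frac{P_T(h)}{P(h)}\right]
=\prod_x\left(1+\frac{\theta_T(x)^2}{1-4\gamma^2}\right)\le e^{0.16d}\le2^{d/4}.
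\]
Let $\kappa=\sum_h\min\{P_T(h),RP(h)\}$. Markov's inequality gives
\[
\kappa\ge\PP_{h\sim P_T}[P_T(h)\le RP(h)]\ge1-2^{d/4}/R=1-2^{-d/8}.
\]
Each pair in the pool is accepted with probability $\kappa/R$. So no pair is
accepted with probability at most $\exp(-2^{d/8}/4)\le2^{-d/8}$. Given that some
pair is accepted, the selected hypothesis has law $\min\{P_T,RP\}/\kappa$. This
law and $P_T$ both dominate the measure $\min\{P_T,RP\}$, so their distance is at
most $1-\kappa\le2^{-d/8}$.
\end{proof}

\section{Final Lower bound}\label{sec:final}
We can now state the lower bound in its strongest form, which covers all choices
of weights at once.

\begin{theorem}\label{thm:final}
Assume~\eqref{eq:range} and let $1\le p\le c_0\Lambda$. For every $p$-run scheme,
there are a distribution $\cD$, a class $\cH$ with $|\cH|\le2^d$ and a
deterministic $\gamma$-margin algorithm for the all-ones target such that the
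following holds with probability at least $1/2$. Every real linear combination $f$
of the base hypotheses returned has
\[
\ls(f)\ge c_0\cdot\frac{d\,\ell}{\gamma^2pm}.
\]
For every subsampling scheme with overhead $p$, the same holds for nonnegative
linear combinations, with $\Lambda$ in place of $\ell$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:class} and averaging, some fixed outcome of $(\cH,L)$ makes the
execution bad with probability at least $1/2$ over $\rS$ and the randomness of the
scheme.
\end{proof}

The additive term $1$ in Theorems~\ref{thm:runs} and~\ref{thm:overhead} comes from
the lower bound in~\eqref{eq:opt}, which we use in the following form.

\begin{theorem}[\cite{LR22}]\label{thm:LR}
There are universal constants $c_1,C_1>0$ such that for $\gamma\le c_1$,
$d\ge C_1\ln(1/\gamma)$ and $m\ge C_1d/\gamma^2$, there are a finite domain, a
class $\cH$ of VC-dimension at most $d$, a concept class $\cC$ and a distribution
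$\cD$ with the following two properties. For every $c^*\in\cC$ and every
distribution on the domain, some $h\in\cH$ has error at most $1/2-\gamma$. Every
learning algorithm that receives $\rS\sim\cD_{c^*}^m$ has expected error at least
$c_1d/(\gamma^2m)$ for some $c^*\in\cC$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:runs} and~\ref{thm:overhead}]
The conditions of Theorem~\ref{thm:LR} follow from~\eqref{eq:range}, since
$m\ge1/\gamma$. On its instance, let $L$ return a voting classifier that maximizes
the smallest margin on its input, with ties broken by a fixed rule. By the minimax
theorem, $L$ is a $\gamma$-margin algorithm for every $c^*\in\cC$. It does not
depend on $c^*$, so any scheme combined with $L$ is a learning algorithm. Every
scheme therefore has expected error at least $c_1\dg/m$ on some instance.

A class of size at most $2^d$ has VC-dimension at most $d$. For $k\le c_0\Lambda$,
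Theorem~\ref{thm:final} thus gives a second instance, with expected error at least
$c_0\dg\ell/(2km)$. The harder of the two instances proves Theorem~\ref{thm:runs}.
If $c_0\Lambda<k\le c_0/\gamma$, then $\Lambda=\ell$ and $\ell/k<1/c_0$, so the
first instance suffices. Theorem~\ref{thm:overhead} follows in the same way, using
both instances for $p\le c_0\Lambda$ and only the first for $p>c_0\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boost}]
Let $L$ be a $2\gamma$-margin algorithm. Under any distribution over $T$, the
expected margin of $L_T$ is at least $2\gamma$. Hence one of its base hypotheses
has error at most $1/2-\gamma$. Returning the first such hypothesis defines a
deterministic empirical $\gamma$-weak learner, and one run of $L$ answers all
calls that use the subsample $T$. With this weak learner, the boosting algorithm
is a $k$-run scheme or a subsampling scheme with overhead $p$, respectively. Now
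apply Theorem~\ref{thm:runs} or~\ref{thm:overhead} with margin $2\gamma$, which
changes only the constants.
\end{proof}

\section{Average of $k$ Large Margin Classifiers}\label{sec:average}
It remains to prove Theorem~\ref{thm:upper}. For $g\in\Delta(\cH)$, define the
\emph{shortfall}
\[
\psi_g(x)=(\gamma-c^*(x)g(x))_+\in[0,2].
\]
We need two bounds on it. In both, $T\sim\cD_{c^*}^s$, and $g_T\in\Delta(\cH)$ is
any function of $T$ that has margin at least $\gamma$ on $T$. The point
$x\sim\cD$ is independent of $T$.

\begin{lemma}\label{lem:one}
For $0<t\le2$, we have $\PP_{T,x}[\psi_{g_T}(x)\ge t]=O(d\Ln(t^2s/d)/(t^2s))$.
\end{lemma}

\begin{lemma}\label{lem:two}
Let $\mu(x)=\E_T[\psi_{g_T}(x)]$. Then $\E_x[\mu(x)^2]=O(d/s)$.
\end{lemma}

Lemma~\ref{lem:two} extends the bound of~\cite{HL25} on the probability that two
independent runs both err, which builds on~\cite{AHLZ24}, from errors to
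shortfalls. Its proof is a self-bounding Rademacher argument. A related argument
for hard votes of empirical risk minimizers appears in~\cite{HS26}. We prove both
lemmas after deducing the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $I_1,\dots,I_k$ be the index sets, and let $\psi_j$ be the shortfall of the
$j$'th output at an independent point $x\sim\cD$. If $c^*(x)f(x)\le0$, then
$\Psi=\sum_j\psi_j\ge k\gamma$. If in addition every $\psi_j$ is below
$k\gamma/2$, then
\[
\sum_{i\ne j}\psi_i\psi_j=\Psi^2-\sum_j\psi_j^2\ge\Psi(\Psi-k\gamma/2)\ge k^2\gamma^2/2 .
\]
A union bound and Markov's inequality give
\begin{align}\label{eq:split}
\E[\ls(f)]\le k\PP[\psi_1\ge k\gamma/2]+\frac2{k^2\gamma^2}\sum_{i\ne j}\E[\psi_i\psi_j].
\end{align}
The first term is zero for $k>4/\gamma$. Otherwise Lemma~\ref{lem:one} bounds it
by
\[
O\left(\frac{d\Ln(k^2\gamma^2s/d)}{k\gamma^2s}\right)
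=O\left(\frac d{\gamma^2s}\left(1+\frac{\Ln(\gamma^2s/d)}k\right)\right).
\]

For the second term, fix $i\ne j$. The size of $I_i\cap I_j$ has mean
$s^2/m\le s/4$. By Hoeffding's inequality for sampling without
replacement~\cite{Hoe63}, it exceeds $s/2$ with probability at most $e^{-s/8}$.
Suppose it does not, and condition on $I_i$, on $I_j$ and on the examples in
$I_i\cap I_j$. The two outputs are now independent. Each is a function of at least
$s/2$ i.i.d.\ examples on which it has margin at least $\gamma$. Let $\mu_i$ and
$\mu_j$ be their conditional mean shortfalls. The conditional expectation of
$\psi_i\psi_j$ is $\E_x[\mu_i(x)\mu_j(x)]$, which is $O(d/s)$ by the
Cauchy--Schwarz inequality and Lemma~\ref{lem:two}. Thus
$\E[\psi_i\psi_j]\le O(d/s)+4e^{-s/8}=O(d/s)$, and the second term
of~\eqref{eq:split} is $O(d/(\gamma^2s))$.
\end{proof}

For Lemma~\ref{lem:one} we use the following margin bound.

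\begin{theorem}[\cite{H26}, Theorem 1]\label{thm:margin}
There are universal constants $c_2,C_2>0$ such that the following holds. Let
$\cH'$ have VC-dimension $d'$, let $0<\gamma'\le1$ and $0<\delta<1$, and draw $s$
i.i.d.\ examples from any distribution over $\cX\times\{-1,1\}$. With probability
at least $1-\delta$, every $F\in\Delta(\cH')$ with margin greater than $\gamma'$
on all the examples satisfies
\[
\PP[yF(x)\le0]\le C_2\left(\frac{d'\Ln(c_2\gamma'^2s/d')}{\gamma'^2s}+\frac{\ln(e/\delta)}s\right).
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $\cH'$ consist of the products $c^*h$ for $h\in\cH$ and the two constant
functions. Its VC-dimension is at most $d+2$. Since $|t-\gamma|\le2$, the function
$F=(c^*g_T+t-\gamma)/3$ lies in $\Delta(\cH')$. It is at least $t/3$ on the points
of $T$, and $F(x)\le0$ exactly when $\psi_{g_T}(x)\ge t$. Apply
Theorem~\ref{thm:margin} with all labels equal to $1$ and $\gamma'=t/4$.
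Integrating its tail bound gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $\sigma_1,\dots,\sigma_s$ be independent uniform signs. For all points
$x_1,\dots,x_s$ and all $a\in\mathbb R^s$, we have
\begin{align}\label{eq:rad}
\E_\sigma\sup_{h\in\cH}\sum_i\sigma_ia_ih(x_i)\le C_3\sqrt d\,\|a\|_2
\end{align}
with $C_3$ universal. Indeed, the $\varepsilon$-covering numbers of $\cH$ in $L_2$
of any probability measure are at most $(4/\varepsilon)^{O(d)}$ for
$0<\varepsilon\le2$, by~\cite{Hau95}. Dudley's entropy integral~\cite{D67} for the
measure with masses $a_i^2/\|a\|_2^2$ then gives~\eqref{eq:rad}.

Let $x_1,\dots,x_s$ be the points of $T$. The function $\mu$ does not depend on
$T$, and $\psi_{g_T}$ vanishes on these points. By symmetrization,
\begin{align*}
\E_x[\mu(x)^2]=\E_T\E_x[\mu(x)\psi_{g_T}(x)]
&\le\E_T\sup_{g\in\Delta(\cH)}\Bigl(\E_x[\mu(x)\psi_g(x)]-\frac1s\sum_i\mu(x_i)\psi_g(x_i)\Bigr)\\
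&\le\frac2s\E_{T,\sigma}\sup_{g\in\Delta(\cH)}\sum_i\sigma_i\mu(x_i)\psi_g(x_i).
\end{align*}
The number $\mu(x_i)\psi_g(x_i)$ is a $1$-Lipschitz function of $\mu(x_i)g(x_i)$.
The coordinatewise contraction inequality~\cite{MZ03} therefore lets us replace
$\psi_g$ by $g$. The resulting expression is linear in $g$, so its supremum over
$\Delta(\cH)$ equals its supremum over $\cH$. By~\eqref{eq:rad} and Jensen's
inequality,
\[
\E_x[\mu(x)^2]\le\frac{2C_3\sqrt d}s\E_T\Bigl(\sum_i\mu(x_i)^2\Bigr)^{1/2}
\le2C_3\sqrt{\frac ds}\,\Bigl(\E_x[\mu(x)^2]\Bigr)^{1/2}.
\]
Hence $\E_x[\mu(x)^2]\le4C_3^2d/s$.
\end{proof}

\end{document}
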